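# Safe Active Dynamics Learning and Control without a Trusted Model: Calibration from a Near-Optimal Number of Training Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns its dynamics online is only as safe as the model behind its plans. The safety theorem of Lew et al. for sequential exploration and exploitation assumes that meta-learned features represent every possible system exactly and that the learned prior is calibrated. We remove both assumptions, given simulators of finitely many sampled systems. For an arbitrary distribution of systems, we show that any last-layer model that fits the training systems is calibrated after its prior is inflated by a factor $1+\gamma$ and its error tolerance by $O(\sqrt{d/\gamma})$. Here $d$ is the number of features, whose complexity is unrestricted. With $n$ states, $\tilde O(nd/\delta)$ training systems then give recursive feasibility and safety at all times jointly with probability $1-\delta$. Up to the inflation, training can match the best calibrated model. We prove that the number of training systems and the tolerated model error are both optimal up to logarithms.

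## I. Introduction

A robot that picks up an unfamiliar load must learn how it now moves, and cannot afford a collision while doing so. Lew et al. [1] address this problem with SEELS, which meta-trains features and a prior offline, adapts a last layer online, and explores until it can certify a plan to the goal. Their main theorem [1, Thm. 2] guarantees recursive feasibility and constraint satisfaction over the whole mission. It assumes that every possible system lies in the span of the features (A2) and that the prior is calibrated (A3).

Both assumptions concern systems that training never saw. They are hard to establish from a sample because (1) the features may have far more weights than there are training systems, (2) safety needs an error bound at every state and input, and (3) even with fixed features, the prior has order $d^2$ parameters.

**Contributions:** We prove the conclusions of [1, Thm. 2] with A2 and A3 replaced by a test on the training systems.

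- *Calibration*: Every model that fits the training systems is calibrated after inflation (Theorem 1). The sample size is linear in $d$ and independent of the feature class.
- *Safety*: The resulting controller is safe for every distribution of systems, and any fixed calibrated model passes the test with high probability. Under a route condition, we also bound the number of exploration phases (Theorem 2). A variant trains from finitely many simulated rollouts (Theorem 3).
- *Optimality*: Every method needs $\Omega(nd/\delta)$ training systems. If the best model has error $\Delta$, our predictions contract to width $\tilde O(d\Delta)$, and no method with polynomially many samples improves this by more than logarithms (Theorem 4).

**Organization:** Sections II and III cover earlier work and the problem. Section IV treats calibration and adaptation, Section V control, and Section VI lower bounds. The Appendix contains the deferred proofs.

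**Notation:** We write $\|a\|_A^2=a^\top Aa$, $\bar\lambda(A)$ for the largest eigenvalue, $A^\dagger$ for the pseudoinverse, and $[k]=\{1,\dots,k\}$. The symbol $\tilde O$ hides logarithms and treats $\gamma$ as fixed. Distances between states use $\|\cdot\|_\infty$. All procedures and events are assumed measurable.

## II. Related Work

**Safe dynamics learning and control:** Prajapat et al. [2] obtain finite exploration time and near-optimal control without resets. Boca de Giuli et al. [3] prove such guarantees for a last-layer output model, and [4], [5] treat episodic problems. All take as given a kernel or features that represent the truth exactly, together with a valid norm bound. Our work derives this premise from samples.

**Obtaining a valid model:** The closest work is by Kassraie et al. [6], who meta-learn a kernel with valid confidence sets. They use only noisy data, but the true kernel must combine finitely many known ones, and they need signal-strength and restricted-eigenvalue conditions. Tokmak et al. [7] estimate the norm bound for a fixed kernel. A conformal hold-out test [8] can validate a trained model, but does not show that training will produce a useful one that passes.

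Standard bounds for representation learning control average error and depend on the feature class [9], [10]. Even for known features, ellipsoids have VC dimension $(d^2+3d)/2$ [11], which leads to sample sizes of order $d^2$ [12].

**Techniques:** Theorem 1 uses spectral sparsification [13], the disambiguation argument of Alon et al. [14], and classical symmetrization. Its new step is Lemma 3. Our online sets combine the bound of [15] with selective updates as in [16], and the termination argument follows [2]. The factor $\sqrt d$ by which *known* features amplify misspecification is due to [17], [18]. We borrow their nearly orthogonal vectors and least-squares coefficient bound, and the rare-event construction of [19]. Storing unexplained tasks as features, as in Section V-D, comes from lifelong learning [20], [21] and reduced-basis methods [22].

## III. Problem Formulation

As in [1], the state $x_t\in\mathbb R^n$ and input $u_t\in\mathcal U$ obey
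$$x_{t+1}=h(z_t)+g(z_t,\xi)+\epsilon_t,\qquad z_t=(x_t,u_t).\tag{1}$$
The function $h$ is known, and the hidden parameter $\xi\sim p$ is fixed during the mission. Each $\epsilon_{i,t}$ lies in a known bounded set $\mathcal E_i\ni0$ and is $\sigma_i$-subgaussian conditionally on $\xi$, $z_t$ and the past. Given $\mathcal X_{\rm goal}\subseteq\mathcal X_{\rm free}\subseteq\mathcal X$, we want
$$\mathbb P\big(\exists T:\ x_T\in\mathcal X_{\rm goal}\text{ and }x_t\in\mathcal X_{\rm free}\ \forall t\le T\big)\ge1-\delta.\tag{2}$$
We put $\mathcal Z=\mathcal X\times\mathcal U$ and $\alpha=\delta/(2n)$, and keep the first assumption of [1].

**Assumption 1 (A1).** The initial state lies in a known set $\mathcal X_0\subseteq\mathcal X_{\rm free}$, which a known feedback $\pi$ with values in $\mathcal U$ keeps invariant for all $\xi$ and all disturbances.

Offline, we receive independent draws $\xi^1,\dots,\xi^J\sim p$ and may evaluate the functions $g(\cdot,\xi^j)$. Parameterized simulators, which supply the training data in the experiments of [1], provide this access. Recorded transitions alone cannot replace it, since without regularity they say nothing about unvisited points. Our safety guarantees place no further condition on $g$ or $p$.

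## IV. Meta-Learning and Calibration Guarantees

### A. Calibration of fitted models

A *$d$-dimensional model* is a tuple $\mathcal M=(\phi,\bar\theta_0,\Lambda_0,r,\Delta)$. The map $\phi$ is an arbitrary $\mathbb R^d$-valued function of $z$, and $\bar\theta_0\in\mathbb R^d$, $\Lambda_0\succ0$, $r>0$, $\Delta\ge0$. The model *fits* a function $g:\mathcal Z\to\mathbb R$ if some $\theta$ satisfies
$$\|\theta-\bar\theta_0\|_{\Lambda_0}\le r,\qquad \sup_{z\in\mathcal Z}|g(z)-\theta^\top\phi(z)|\le\Delta.\tag{3}$$
It is *$\alpha$-calibrated* for component $i$ if it fits $g_i(\cdot,\xi)$ with probability at least $1-\alpha$. Assumptions A2 and A3 of [1] posit that the trained model is $\alpha$-calibrated with $\Delta=0$ and $r^2=\sigma_i^2\chi_d^2(1-\alpha)$.

Fix $\gamma\in(0,1]$. The *inflated* model $\mathcal M^+$ replaces $(r,\Delta)$ by
$$r^+=(1+\gamma)r,\qquad \Delta^+=5\sqrt{(d+1)/\gamma}\;\Delta .$$
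Let $d_\gamma=4\lceil10/\gamma\rceil^2(d+1)$ and
$$\zeta(J,\eta)=\frac{1+\sqrt{3d_\gamma\log^2(2eJ/d_\gamma)+2\log(2/\eta)}}{\sqrt J}.$$

**Theorem 1 (Fitted models are calibrated).** *Let $g,g^1,\dots,g^J$ be i.i.d. random functions $\mathcal Z\to\mathbb R$, with $J\ge d_\gamma$. Let any procedure compute a $d$-dimensional model $\mathcal M$ from $g^1,\dots,g^J$. Let $\hat P$ be the fraction of these functions that $\mathcal M$ does not fit. Let $P$ be the probability, given $\mathcal M$, that $\mathcal M^+$ does not fit $g$. Then, with probability at least $1-\eta$,*
$$\sqrt P\le\sqrt{\hat P}+\zeta(J,\eta).$$

The proof is in Appendix A. All five entries of $\mathcal M$ may depend on the same sample, and the law of $g$ need not be close to any low-dimensional space. The idea is that, among many fitted functions, some are nearly affine combinations of others. Every model must respect these relations, whatever its features.

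### B. Adaptation with an inexact model

Fix a component $i$, a model $(\phi,\bar\theta_0,\Lambda_0,r,\Delta)$ and a threshold $\tau>0$. Write $\phi_s=\phi(z_s)$ and $\sigma=\sigma_i$. We update on a set $I_t\subseteq\{0,\dots,t-1\}$ of *retained* transitions:
$$\Lambda_t=\Lambda_0+\sum_{s\in I_t}\phi_s\phi_s^\top,\qquad \bar\theta_t=\Lambda_t^{-1}\Big(\Lambda_0\bar\theta_0+\sum_{s\in I_t}\phi_s\,(x_{i,s+1}-h_i(z_s))\Big),$$
$$\beta_t=\sigma\sqrt{\log\frac{\det\Lambda_t}{\det\Lambda_0}+2\log\frac2\alpha}+r\sqrt{\bar\lambda(\Lambda_t^{-1}\Lambda_0)}+\Delta\sqrt{|I_t|}.$$
Let $\mathcal C_0$ be the ellipsoid in (3), and define
$$\mathcal C_t=\mathcal C_{t-1}\cap\{\theta:\|\theta-\bar\theta_t\|_{\Lambda_t}\le\beta_t\},\qquad w_t(z)=\sup_{\theta,\theta'\in\mathcal C_t}(\theta-\theta')^\top\phi(z),\tag{4}$$
with $w_t=0$ if $\mathcal C_t$ is empty. Transition $t$ is retained if and only if $z_t\in\mathcal Z$ and $w_t(z_t)>\tau$.

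**Lemma 1 (Validity and contraction).** *The following hold under any controller.*

*(a) On an event of probability at least $1-\alpha/2$, every $\theta^*\in\mathcal C_0$ that satisfies $|g_i(z_s,\xi)-\theta^{*\top}\phi_s|\le\Delta$ at all visited $z_s\in\mathcal Z$ lies in $\mathcal C_t$ for all $t$.*

*(b) Let $H=\sup_{\mathcal Z}\|\phi\|_{\Lambda_0^{-1}}<\infty$ and $\Gamma_K=d\log(1+KH^2/d)$. Fewer than $K$ transitions are ever retained if the integer $K$ satisfies*
$$\tau^2\ge24\Delta^2\Gamma_K,\qquad K>2\Gamma_K\Big(1+\frac{12}{\tau^2}\big(\sigma^2\Gamma_K+2\sigma^2\log\tfrac2\alpha+r^2\big)\Big).\tag{5}$$

The proof is in Appendix B. Rescaling $(\Lambda_0,r)$ to $(c^2\Lambda_0,cr)$ leaves (3) unchanged, so we may take $r\le\tau$. Then (5) holds with $K=\tilde O(d+\sigma^2d^2/\tau^2)$ once $\tau$ exceeds $\tilde O(\sqrt d\,\Delta)$. For an inflated model, this floor is $\tilde O(d\Delta)$.

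### C. Training on noisy data

Suppose each system is known only through an estimate $\hat g$, obtained by a fixed rule from its own dataset. Suppose the system–dataset pairs are i.i.d. and $\sup_{\mathcal Z}|\hat g-g|\le\Delta'$ with probability at least $1-\alpha'$. Then Theorem 1 applies to the estimates. By the triangle inequality, $\mathcal M^+$ with tolerance $\Delta^++\Delta'$ fits $g$ with probability at least $1-P-\alpha'$.

## V. Exploration and Exploitation with a Learned Model

### A. Reachable sets

A *plan* $\kappa$ is a sequence of at most $N$ maps $\kappa_k:\mathbb R^n\to\mathcal U$. Open-loop inputs are constant maps. Plans come from a fixed family that is closed under truncation and contains the *holding plan*, which applies $\pi$ for $N$ steps.

Take one model per component, with sets $\mathcal C_{i,t}$ and tolerances $\Delta_i$. Put $f_{\theta,i}=h_i+\theta_i^\top\phi_i$. The reachable set $\mathcal X_k^t(\kappa)$ consists of all states $x'_k$ generated by
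$$x'_0=x_t,\qquad x'_{l+1}=f_\theta(x'_l,\kappa_l(x'_l))+e_l,\qquad \theta_i\in\mathcal C_{i,t},\quad e_{i,l}\in\mathcal E_i+[-\Delta_i,\Delta_i].\tag{6}$$

A plan is feasible for Reach-OCP if its reachable sets lie in $\mathcal X_{\rm free}$ and the last lies in $\mathcal X_{\rm goal}$. Feasibility for Explore-OCP has $\mathcal X_0$ in place of $\mathcal X_{\rm goal}$. We also declare the holding plan feasible for Explore-OCP whenever $x_t\in\mathcal X_0$. This convention is needed because A1 concerns the true system, not every parameter in (6).

### B. Algorithm

**Algorithm 1 (SEELS with the sets (4)).**

1. If some plan is feasible for Reach-OCP, execute one and stop.
2. Otherwise execute a plan feasible for Explore-OCP, update the sets (4), and return to step 1. Halt if there is no such plan.

For safety, the choice among feasible plans is arbitrary, so the objectives of [1] can be used. Only the bound on the number of phases needs more structure.

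The *width* of a trajectory of (6) is the largest value of $w_{i,t}$ over all components and all its state–input pairs. The *score* $Q(\kappa)$ is the width of the trajectory with $e=0$ and one arbitrarily fixed choice of $\theta_i\in\mathcal C_{i,t}$. Let $\nu=\max_i(\Delta_i+\sup_{e\in\mathcal E_i}|e|)$.

**Assumption 2 (Route to the goal).** There are $L,\rho>0$ such that:

1. The features are continuous, and $x\mapsto f_\theta(x,\kappa_k(x))$ is $L$-Lipschitz for all plans and all $\theta_i\in\mathcal C_{i,0}$. Each component has an integer $K_i$ satisfying (5).
2. $\tau+2\nu<\rho/(2c^2L_N)$, where $L_N=\sum_{k<N}L^k$ and $c=1+2LL_N$.
3. From each $x\in\mathcal X_0$ there are $N$-step plans $\kappa^s$, $s\in[0,1]$, with $\kappa^0$ the holding plan, whose noise-free state–input trajectories on the deployed system are continuous in $s$. The closed $\rho$-balls around their states lie in $\mathcal X_{\rm free}$ at steps $1,\dots,N$ and in $\mathcal X_0$ at step $N$. For $s=1$, one of these balls lies in $\mathcal X_{\rm goal}$.

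Connectedness and a margin exceeding the noise level are also required in [2].

### C. Safety, feasibility and performance guarantees

Call a tuple $(\mathcal M_1,\dots,\mathcal M_n)$ of $d$-dimensional models *accepted* if each $\mathcal M_i$ fits all but at most $1.2\alpha J$ of the functions $g_i(\cdot,\xi^j)$.

**Theorem 2 (Recursive feasibility and safety without A2 and A3).** *Assume A1. Let $J\ge d_\gamma$ satisfy $\zeta(J,\eta/(2n))\le\sqrt\alpha/8$, for which it suffices to take*
$$J=O\Big(\frac n\delta\Big(\frac d{\gamma^2}\log^2\frac{2n}\delta+\log\frac{2n}\eta\Big)\Big).$$
*Let any training procedure return a tuple $\hat{\mathcal M}$. If tuples of $\alpha$-calibrated $d$-dimensional models exist, fix any one of them, $\mathcal M^\star$. With probability at least $1-\eta$ over training, (A) and (B) hold.*

*(A) If $\hat{\mathcal M}$ is accepted, run Algorithm 1 with its inflated models. Then, with probability at least $1-\delta$ over $\xi$ and the disturbances, the following hold jointly:*

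1. *Explore-OCP is feasible in every phase.*
2. *All constraints hold at all times, and every exploration phase ends in $\mathcal X_0$.*
3. *If Reach-OCP becomes feasible, the system reaches $\mathcal X_{\rm goal}$.*
4. *If Assumption 2 holds for the inflated models and the deployed system, and each exploration plan has at least half the supremal feasible score, then Reach-OCP becomes feasible after fewer than $\sum_iK_i$ phases.*

*(B) The tuple $\mathcal M^\star$ is accepted. Hence a procedure that minimizes any criterion $\Psi$ over accepted tuples achieves $\Psi(\hat{\mathcal M})\le\Psi(\mathcal M^\star)$.*

*Proof.* We treat training first, then safety, then termination.

*Training:* Apply Theorem 1 to each component with $\eta/(2n)$. With probability at least $1-\eta/2$, if $\hat{\mathcal M}$ is accepted, each $\hat{\mathcal M}_i^+$ fails to fit $g_i(\cdot,\xi)$ with probability at most $(\sqrt{1.2}+1/8)^2\alpha\le1.5\alpha$.

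The condition on $\zeta$ gives $\alpha J\ge128\log(4n/\eta)$. By the Chernoff bound, $\mathcal M_i^\star$ misses more than $1.2\alpha J$ training functions with probability at most $e^{-\alpha J/55}\le\eta/(2n)$. A union bound gives (B).

*Feasibility and safety:* Condition on such a training outcome. Let $F$ be the event that every $\hat{\mathcal M}_i^+$ fits $g_i(\cdot,\xi)$, with parameter $\theta_i^*$, and that the $n$ events of Lemma 1(a) occur. Then
$$\mathbb P(F)\ge1-n(1.5\alpha+0.5\alpha)=1-\delta,$$
and on $F$ we have $\theta_i^*\in\mathcal C_{i,t}$ for all $i$ and $t$. We work on $F$ from now on.

Suppose a phase starts at $x_t\in\mathcal X_0$. The holding plan is then feasible, and by A1 it keeps the state in $\mathcal X_0$. Under any other feasible plan, the true trajectory solves (6) with $\theta=\theta^*$. Indeed, if it does so up to step $k$, then $x_{t+k}\in\mathcal X_{\rm free}$. So $z_{t+k}\in\mathcal Z$, and (3) puts the next residual in the allowed set.

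The phase is therefore safe and ends in $\mathcal X_0$ or $\mathcal X_{\rm goal}$, as planned. Induction over phases proves statements 1–3.

*Termination:* Take two trajectories of (6) for the same plan, with widths $W$ and $W'$. Their distances $D_k$ satisfy $D_0=0$ and $D_{k+1}\le LD_k+W'+2\nu$. Moreover, $x\mapsto w_{i,t}(x,\kappa_k(x))$ is $2L$-Lipschitz. Hence
$$D_k\le L_N(W'+2\nu),\qquad W+2\nu\le c\,(W'+2\nu).\tag{7}$$

The noise-free true trajectory of $\kappa^s$ solves (6), and its width $W^s$ is continuous in $s$. If $W^s+2\nu\le\rho/L_N$, then (7) makes $\kappa^s$ feasible for Explore-OCP. For $s=1$, it also makes a truncation of $\kappa^1$ feasible for Reach-OCP.

In an exploration phase we therefore have $W^1+2\nu>\rho/L_N$. Either $W^0+2\nu\ge\rho/L_N$, or equality holds at some $s$ by continuity. In both cases some feasible $\kappa^s$ has $W^s+2\nu\ge\rho/L_N$.

Let $\kappa$ be the chosen plan and $W$ the width of the executed trajectory. Using (7) twice,
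$$W+2\nu\ge\frac{Q(\kappa)+2\nu}c\ge\frac{Q(\kappa^s)+2\nu}{2c}\ge\frac\rho{2c^2L_N}>\tau+2\nu .$$
The phase thus visits a point of $\mathcal Z$ where some $w_{i,t}$ exceeds $\tau$. Component $i$ either retains an earlier transition of this phase, or has an unchanged confidence set and retains this one. Lemma 1(b) gives statement 4. ∎

Statements 1–3 are the conclusions of [1, Thm. 2], and part (B) shows that they are not obtained by making the model useless. For instance, fix $L,\rho,\tau$. Let $\Psi$ be the least value of $\sum_iK_i$ when the inflated models satisfy items 1 and 2 of Assumption 2, and $\infty$ otherwise. Training then attains the phase bound of the best calibrated model after inflation, without knowing its features or its prior.

The proof uses A1 only for the deployed system on $F$. It therefore suffices that $\pi$ keep $\mathcal X_0$ invariant for all systems fitted by the inflated models. This condition involves no unknown quantity, so $(\mathcal X_0,\pi)$ may also be chosen after training.

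### D. Training from finitely many rollouts

Acceptance involves a supremum over $\mathcal Z$, and minimizing $\Psi$ may be expensive. The next procedure avoids both, at the price of a more conservative prior and a finite budget of phases. It needs a simulator with the deployed disturbance law.

**Algorithm 2.** Fix $\hat\Delta>0$ and a phase budget. For each component keep a list of functions, initially empty. Its model has these functions as features, the unit ball as $\mathcal C_0$, and tolerance $\hat\Delta$. For $j=1,\dots,J$:

1. Simulate Algorithm 1 on system $j$ within the budget.
2. For each $i$, test whether some $\theta\in\mathcal C_{i,0}$ matches $g_i(\cdot,\xi^j)$ to within $\hat\Delta$ at all visited points of $\mathcal Z$. If not, append $g_i(\cdot,\xi^j)$ to list $i$.

Accept if at most $0.6\delta J$ rounds had a failed test. In that case deploy the models used in a uniformly random round, and apply $\pi$ forever if the budget runs out.

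Each test is a finite convex feasibility problem.

**Theorem 3 (Training from rollouts).** *Assume A1 and $J\ge420\log(2/\eta)/\delta$. With probability at least $1-\eta$, both of the following hold.*

*(a) If Algorithm 2 accepts, statements 1–3 of Theorem 2 hold for the deployed run with probability at least $1-\delta$ over the round, $\xi$ and the disturbances.*

*(b) Suppose each component has an $\alpha$-calibrated $d$-dimensional model with tolerance $\Delta$ and $|\theta^\top\phi(z)|\le G$ on $\mathcal C_0\times\mathcal Z$, where $G>0$. Let $D=O(d\log(2+G/\hat\Delta))$ be the least positive integer with*
$$2^D>\Big(1+\frac{8DG^2}{(d+1)\hat\Delta^2}\Big)^{d+1}.$$
*If $\hat\Delta\ge2(1+\sqrt D)\Delta$ and $J\ge20nD/\delta$, then Algorithm 2 accepts.*

The proof is in Appendix C. The number of rollouts does not depend on the budget.

## VI. Lower Bounds

These bounds hold even for methods that know the training functions completely.

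**Theorem 4 (Optimality).**

*(a) Let $\delta\le1/8$ and $J\le nd/(16\delta)$. For every training and control method there is a noise-free problem satisfying A1 with two properties. First, some $d$-dimensional models with $\Delta=0$ fit every system, and their inflations make Reach-OCP feasible at time $0$. Second, with probability at least $1/7$ over training, the method violates (2).*

*(b) Let $J,K\ge1$, $R=4\max(J,K)$, $d$ be even, and $\Delta=8\log R/d$. Consider any method that uses $J$ training systems and the observed past to output an interval for $g_2(z_t,\xi)$ at each step. There are a noise-free problem with $n=2$ and a fixed input sequence with two properties. First, $d$-dimensional models with tolerance $\Delta$ and $r,H\le\sqrt2$ fit every system. Second, with probability at least $1/2$, some interval misses the true value or at least $K$ intervals have length at least $1=d\Delta/(8\log R)$.*

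*Proof of (a).* The inputs are "hold" and the *doors* $u\in\{0,1\}^{n\times d}$. Let $h=0$ for hold and $h=\mathbf 1$ for doors. Let $\mathcal X_0=\{0\}$, $\mathcal X_{\rm goal}=\{\mathbf 1\}$ and $\mathcal X_{\rm free}=\{0,\mathbf 1\}$.

Draw a door $b$ uniformly. Let the feature $\phi_{i,k}$ be the indicator that $u$ is a door with $u_{ik}\ne b_{ik}$. With probability $1-8\delta$ the system has $g=0$. Otherwise it has a uniform rare type $(i,k)$, with $g_i=\phi_{i,k}$ and all other components zero. These features with the unit ball fit every system. They all vanish at door $b$, which is therefore feasible for Reach-OCP.

Holding reveals nothing, and $b_{ik}$ affects the sample only if type $(i,k)$ occurs in it. On an unseen rare type, the method therefore fails with probability at least $1/2$: it uses no door, or its first door has the wrong bit. Let $Y\le8\delta$ be the probability, given $b$ and training, of drawing a rare type and failing. Then
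$$\mathbb EY\ge4\delta\big(1-8\delta J/(nd)\big)\ge2\delta,$$
so $\mathbb P(Y>\delta)\ge1/7$. By averaging, this holds for some fixed $b$.

*Proof of (b).* By Hoeffding's inequality and a union bound over pairs of normalized random sign vectors, there are unit vectors $v_1,\dots,v_R\in\mathbb R^{d/2}$ with $\langle v_a,v_{a'}\rangle^2\le\Delta$ for $a\ne a'$. Draw $b_1,\dots,b_R$ independently and uniformly from $[R]$.

Let $\xi$ be uniform on $[R]$, $\mathcal U=[R]$, $h=0$, $x_0=0$ and $g_1\equiv\xi/R$. A constant feature fits $g_1$. Write $z=(k,a)$ when the first state coordinate is $k/R$, $k\in[R]$, and the input is $a$. Define
$$g_2((k,a),\xi)=\begin{cases}\mathbb 1\{a=b_\xi\}&k=\xi,\\ \langle v_a,v_{b_\xi}\rangle&k\ne\xi,\end{cases}$$
$$\phi(k,a)=(c_{ka}v_k,\ v_a),\qquad c_{ka}=\mathbb 1\{a=b_k\}-\langle v_a,v_{b_k}\rangle,\qquad \theta_\xi=(v_\xi,\ v_{b_\xi}).$$
At all other points, set $g_2=0$ and $\phi=0$. Then $\theta_\xi^\top\phi=g_2$ when $k=\xi$. When $k\ne\xi$ the error is $|c_{ka}\langle v_k,v_\xi\rangle|\le\Delta$. So $(\phi,0,I,\sqrt2,\Delta)$ fits every system.

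Apply $u_0=1$ and $u_t=t$ for $t\in[R]$. With probability at least $3/4$, $\xi$ is not in the sample. In that case $b_\xi$ is uniform given $\xi$, the training functions and the method's randomness.

The second coordinate stays zero until input $b_\xi$ is applied at time $b_\xi$. Let $A$ be the set of times in $[R]$ at which the interval issued on the all-zero history contains $1$. If no interval misses, then $b_\xi\in A$, and every earlier time in $A$ has an interval containing both $0$ and $1$. Fewer than $K$ long intervals thus force $b_\xi$ to be among the first $K$ elements of $A$, which has probability at most $1/4$. The method succeeds with probability at most $1/4+1/4$, and averaging fixes $b_1,\dots,b_R$. ∎

For fixed $\gamma$ and $\eta$, part (a) matches Theorem 2 up to a factor $\log^2(2n/\delta)$. Part (b) matches the floor $\tilde O(d\Delta)$ of Section IV-B when $J$ and $K$ are polynomial in $d$. With known features the floor is $\tilde O(\sqrt d\,\Delta)$, so the factor $\sqrt d$ in $\Delta^+$ is, up to logarithms, the unavoidable price of learning them.

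## VII. Conclusion

The realizability and calibration assumptions of [1] can be replaced by a test on $\tilde O(nd/\delta)$ sampled systems, for arbitrary features and any distribution of dynamics.

*Future work.* As in [1], our guarantees use exact reachable sets. We give no efficient method for the minimization in Theorem 2(B), and the constants in Theorem 1 are large. Sharper constants and an experimental study of Algorithm 2 are natural next steps.

## Appendix

### A. Proof of Theorem 1

Let $q=\lceil10/\gamma\rceil$ and $\ell=2q^2(d+1)$, so that $d_\gamma=2\ell$. We use the following form of [13, Thm. 3.1], obtained by whitening on the span. For any $y_1,\dots,y_\ell\in\mathbb R^{d+1}$ there are $s_j\ge0$, at most $q^2(d+1)$ of them nonzero, with
$$\sum_jy_jy_j^\top\preceq\sum_js_jy_jy_j^\top\preceq\Big(\frac{q+1}{q-1}\Big)^2\sum_jy_jy_j^\top.\tag{8}$$

**Lemma 2.** *Let $y_1,\dots,y_\ell\in\mathbb R^{d+1}$ have last coordinate $1$. There are probability vectors $\omega,\omega'$ with disjoint supports such that $\Sigma=\sum_j\omega_jy_jy_j^\top$ and $\Sigma'=\sum_j\omega'_jy_jy_j^\top$ satisfy $\Sigma'\preceq(1+\gamma)\Sigma$.*

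*Proof.* Put $W_+=\sum_j(s_j-1)_+$ and $W_-=\sum_j(1-s_j)_+$. At least half of the $s_j$ vanish, so $W_-\ge\ell/2$. The last diagonal entry of (8) gives $0\le W_+-W_-\le4q\ell/(q-1)^2$. Hence
$$W_+/W_-\le1+8q/(q-1)^2\le1+\gamma.$$
Take $\omega_j=(s_j-1)_+/W_+$ and $\omega_j'=(1-s_j)_+/W_-$. The left inequality in (8) reads $W_-\Sigma'\preceq W_+\Sigma$. ∎

A model $\mathcal M$ labels a function $0$ if it fits it, labels it $1$ if $\mathcal M^+$ does not fit it, and otherwise leaves it unlabeled. A list of functions is *shattered* if every $\{0,1\}$-labeling of it is produced by some $d$-dimensional model.

**Lemma 3.** *No list of $d_\gamma$ functions is shattered.*

*Proof.* Suppose $g^1,\dots,g^{2\ell}$ is shattered, and choose one model for each labeling. Among the chosen models whose labeling has at least $\ell$ zeros, let $\mathcal M^\circ$ have the least tolerance $\Delta^\circ$. Renumber so that it fits $g^1,\dots,g^\ell$, with parameters $\theta_j^\circ$.

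Apply Lemma 2 to $y_j=(\theta_j^\circ,1)$, and let $S,S'$ be the supports of $\omega,\omega'$. Let $\mathcal M=(\phi,\bar\theta_0,\Lambda_0,r,\Delta)$ be the model chosen for the labeling that is $1$ exactly on $S'$. This labeling has at least $\ell$ zeros, so $\Delta\ge\Delta^\circ$. We show that $\mathcal M^+$ fits some $g^j$ with $j\in S'$, which is a contradiction.

For $l\in S$, let $\theta_l$ be a parameter with which $\mathcal M$ fits $g^l$. Put
$$\vartheta_l=\Lambda_0^{1/2}(\theta_l-\bar\theta_0)/r,\qquad B=\sum_{l\in S}\omega_l\vartheta_ly_l^\top\Sigma^\dagger .$$
The vectors $By_l$ are the $\omega$-weighted least-squares projection of the $\vartheta_l$. Therefore
$$\operatorname{tr}(B\Sigma B^\top)=\sum_l\omega_l\|By_l\|_2^2\le\sum_l\omega_l\|\vartheta_l\|_2^2\le1.$$
Since $\Sigma'\preceq(1+\gamma)\Sigma$,
$$\sum_{j\in S'}\omega_j'\Big(\|By_j\|_2^2+\frac\gamma{d+1}y_j^\top\Sigma^\dagger y_j\Big)=\operatorname{tr}(B\Sigma'B^\top)+\frac{\gamma\operatorname{tr}(\Sigma^\dagger\Sigma')}{d+1}\le(1+\gamma)^2 .$$
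So some $j\in S'$ has $\|By_j\|_2\le1+\gamma$ and $y_j^\top\Sigma^\dagger y_j\le4(d+1)/\gamma$.

Set $a_l=\omega_l\,y_l^\top\Sigma^\dagger y_j$ for $l\in S$. The vector $y_j$ lies in the range of $\Sigma'$, hence of $\Sigma$, so $\sum_la_ly_l=y_j$. That is, $\sum_la_l=1$ and $\sum_la_l\theta_l^\circ=\theta_j^\circ$. By Cauchy–Schwarz,
$$\|a\|_1^2\le\sum_l\omega_l(y_l^\top\Sigma^\dagger y_j)^2=y_j^\top\Sigma^\dagger y_j\le4(d+1)/\gamma .$$

Let $\theta=\sum_la_l\theta_l$. Then $\|\theta-\bar\theta_0\|_{\Lambda_0}=r\|By_j\|_2\le r^+$. In the supremum norm on $\mathcal Z$,
$$\|g^j-\theta^\top\phi\|\le\Big\|g^j-\sum_la_lg^l\Big\|+\Big\|\sum_la_l(g^l-\theta_l^\top\phi)\Big\|\le\Delta^\circ(1+\|a\|_1)+\Delta\|a\|_1\le\Delta^+,$$
where the first term is bounded using the fit of $\mathcal M^\circ$. Thus $\mathcal M^+$ fits $g^j$. ∎

The next lemma is the argument of [14], which we repeat to record the constant.

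**Lemma 4.** *For any list of $2J\ge d_\gamma$ functions there is a family of at most $\exp(1.5\,d_\gamma\log^2(2eJ/d_\gamma))$ total labelings such that each model's partial labeling extends to one of them.*

*Proof.* For a class $\mathcal H$ of partial labelings, let $s(\mathcal H)$ count the subsets it shatters. Let $\mathcal H_{j,b}$ be its members with label $b$ at position $j$. A set shattered by $\mathcal H_{j,0}$ or $\mathcal H_{j,1}$ omits $j$. A set shattered by both remains shattered by $\mathcal H$ after adding $j$. Hence $s(\mathcal H)\ge s(\mathcal H_{j,0})+s(\mathcal H_{j,1})$.

Start with the class of all models' labelings, for which $s\le(2eJ/d_\gamma)^{d_\gamma}$ by Lemma 3. To extend a target labeling, scan the positions in order. At position $j$, predict the $b$ maximizing $s(\mathcal H_{j,b})$, breaking ties toward $0$. If the target has label $1-b$, write that label and replace $\mathcal H$ by $\mathcal H_{j,1-b}$. Otherwise write $b$.

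Each replacement at least halves $s$ and keeps the target in the class. There are thus at most $k_0=d_\gamma\log_2(2eJ/d_\gamma)$ replacements, and their positions determine the output. The number of outputs is at most
$$\sum_{k\le k_0}\binom{2J}k\le(2J/d_\gamma)^{k_0}e^{d_\gamma}\le(2eJ/d_\gamma)^{k_0},$$
and $1/\log2\le1.5$. ∎

*Proof of Theorem 1.* Write $\sqrt J\zeta=1+\beta$, and let $E$ be the event that the claimed bound fails. Draw $J$ further independent functions, and let $V$ count those that $\mathcal M^+$ does not fit.

Given training, $V$ is binomial with mean $JP$, so $V\ge\lfloor JP\rfloor$ with probability at least $1/2$ [23]. In that case $\sqrt V\ge\sqrt{JP}-1$. Thus
$$\mathbb P(E)\le2\,\mathbb P\Big(\sqrt V>\sqrt{J\hat P}+\beta\Big).$$

Swap the $j$-th members of the two samples independently with probability $1/2$, which preserves their law. Condition on the $2J$ functions before swapping. On the last event, a total labeling from Lemma 4 has $a\le J\hat P$ ones in the training half and $b\ge V$ ones in the other. Then $\sqrt b-\sqrt a>\beta$, and so $b-a>\beta\sqrt{a+b}$.

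For a fixed labeling, $a+b$ is constant and $b-a$ is a sum of at most $a+b$ independent signs. Hoeffding's inequality bounds this probability by $e^{-\beta^2/2}$. A union bound over the family gives $\mathbb P(E)\le\eta$. ∎

### B. Proof of Lemma 1

*(a)* Whether transition $s$ is retained is decided before $\epsilon_s$ is drawn. The self-normalized bound for predictable regressors and conditionally subgaussian noise [15, Thm. 1] therefore applies, with regressor $0$ at discarded steps. It states that, with probability at least $1-\alpha/2$, for all $t$,
$$\Big\|\sum_{s\in I_t}\phi_s\epsilon_{i,s}\Big\|_{\Lambda_t^{-1}}^2\le\sigma^2\Big(\log\frac{\det\Lambda_t}{\det\Lambda_0}+2\log\frac2\alpha\Big).$$
This event does not involve $\theta^*$. With $e_s=g_i(z_s,\xi)-\theta^{*\top}\phi_s$,
$$\Lambda_t(\bar\theta_t-\theta^*)=\sum_{s\in I_t}\phi_s\epsilon_{i,s}+\Lambda_0(\bar\theta_0-\theta^*)+\sum_{s\in I_t}\phi_se_s .$$
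The $\Lambda_t^{-1}$-norms of these three terms are bounded by the three terms of $\beta_t$. For the last, use $\Phi\Lambda_t^{-1}\Phi^\top\preceq I$, where $\Phi$ has rows $\phi_s^\top$, $s\in I_t$.

*(b)* Suppose $K$ transitions are retained. Through the first $K$ of them, $\log(\det\Lambda_t/\det\Lambda_0)\le\Gamma_K$ by the AM–GM inequality. Hence
$$\beta_t^2\le\bar\beta^2:=3\big(\sigma^2\Gamma_K+2\sigma^2\log(2/\alpha)+r^2+\Delta^2K\big).$$
Each of these transitions has $\tau<2\bar\beta\|\phi_t\|_{\Lambda_t^{-1}}$, so it multiplies the determinant by at least $1+\tau^2/(4\bar\beta^2)$. Since $1/\log(1+x)\le1+1/x$, we obtain $K\le\Gamma_K(1+4\bar\beta^2/\tau^2)$.

By the first condition in (5), the term containing $\Delta$ contributes at most $K/2$. By the second, the other terms contribute less than $K/2$. This is a contradiction. ∎

### C. Proof of Theorem 3

*(a)* We use a standard online-to-batch conversion. Let $X_j$ indicate a failed test in round $j$, and let $p_j$ be its mean given the earlier rounds. Then
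$$\mathbb E\exp\Big((1-e^{-1/4})\sum_jp_j-\tfrac14\sum_jX_j\Big)\le1 .$$
By Markov's inequality, with probability at least $1-\eta/2$, acceptance implies
$$\frac1J\sum_jp_j\le\frac{(0.15+1/420)\,\delta}{1-e^{-1/4}}\le0.75\,\delta .$$
This average is the probability that the deployed run would fail a test. The events of Lemma 1(a) fail with total probability at most $\delta/4$.

If neither failure occurs, each component has a parameter that lies in all its confidence sets and matches $g_i$ at every visited point of $\mathcal Z$. The safety argument of Theorem 2 uses nothing more, and A1 covers the time after the budget.

*(b)* Fix a component and its calibrated model. Put $\psi=(\bar\theta_0^\top\phi,\ r\Lambda_0^{-1/2}\phi)$, so that $\|\psi\|_2\le G$ on $\mathcal Z$. Each function fitted by this model is within $\Delta$ of $y^\top\psi$ for some $y\in\mathbb R^{d+1}$ with $\|y\|_2^2\le2$.

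Suppose $k<D$ fitted functions are stored, with vectors $y_1,\dots,y_k$. Let $\lambda=\hat\Delta^2/(4G^2)$ and $V=\lambda I+\sum_sy_sy_s^\top$. For a new fitted function with vector $y$, put $a_s=y_s^\top V^{-1}y$. Then
$$y-\sum_sa_sy_s=\lambda V^{-1}y,\qquad \|a\|_2^2+\lambda\|V^{-1}y\|_2^2=y^\top V^{-1}y .$$
If $y^\top V^{-1}y\le1$, then $\|a\|_2\le1$. Giving all other stored functions coefficient zero, the error is at most $G\sqrt\lambda+(1+\sqrt k)\Delta\le\hat\Delta$, so the test passes.

Each of the first $D$ fitted functions to be stored would therefore more than double $\det V$. This would give $2^D\le(1+2D/(\lambda(d+1)))^{d+1}$, contrary to the choice of $D$. So each list holds fewer than $D$ fitted functions.

A system is unfitted in some component with probability at most $\delta/2$. By the Chernoff bound, more than $0.55\delta J$ such systems occur with probability at most $e^{-\delta J/420}\le\eta/2$. Otherwise at most $nD+0.55\delta J\le0.6\delta J$ rounds have a failed test. ∎
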